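# Ridgewalk: Transferring Rare-Event Rates at Polylogarithmic Cost in Two-State, Single-Channel Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Rare-event methods aim to predict a rate without waiting for the event. Here we identify a spectral condition under which this is possible in any dimension, with no reaction coordinate, trial committor or function class. Suppose that a smooth family of potentials, such as a heating schedule, joins the physical system to one whose transitions are rare but affordable. Suppose that every member has two metastable states, which a crude observable tells apart, and a polynomially large separation of time scales. Suppose also that it has a single reaction channel, meaning that its Witten Laplacian on one-forms has only one small eigenvalue. We prove that three slowly switched walkers then give the overdamped rate constants to relative error $\varepsilon$. The cost is polynomial in the dimension, $1/\varepsilon$, the regularity, gap and initialization parameters, the waiting time of the affordable system, and the *logarithm* of the longest waiting time. The same guarantee holds for the underdamped relaxation rate. If the single-channel condition alone is dropped, every algorithm needs, in the worst case, a number of force evaluations proportional to the waiting time itself.

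## 1 Introduction

The time between molecular transitions grows exponentially with the barrier that separates reactant from product. Transition path theory expresses the rate through the committor, the probability of reaching the product first [1]. Using this expression requires samples from the transition region, and finding that region appears to require the committor.

Pharos, introduced by He et al. [2] on the basis of a stochastic control formulation [3], addresses this circularity by alternating simulation and learning. It heats the system or scales its forces, restarts near the predicted transition state, and transfers committors between real and virtual ions. Its authors argue that sampling cost can thereby be separated from waiting time, and they name adequate coverage as a remaining challenge. Their guarantee concerns exact gradient flow in function space. It leaves open which systems admit such a separation.

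Existing guarantees need additional input or a special limit. Eyring–Kramers laws describe the low-temperature limit in terms of known saddle points [4, 5]. Splitting is provably efficient once a suitable importance function is supplied [6]. Temporal difference learning reaches relative accuracy at a cost polynomial in the number of states, given data that cover them all [7]. To our knowledge, none of these approaches gives a cost polynomial in both dimension and barrier height when the reaction coordinate is unknown.

Here we introduce Ridgewalk, which obtains such a bound for two-state, single-channel systems by carrying the transition state ensemble along a family of potentials. We prove that this ensemble equilibrates at a speed independent of the barrier, that short unbiased shots determine its density, and that it varies slowly along the family. A lower bound shows that the channel condition cannot be omitted.

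Several ingredients have earlier origins. Small eigenvalues of the Witten Laplacian on one-forms count saddle points at low temperature [8, 9]. Tănase-Nicola and Kurchan related its eigenforms to reaction currents [10], and it has been used for saddle search and sampling [11, 12]. The ensemble we sample appears in [10] and is the transition state ensemble of Kang, Trizio and Parrinello [13]. Bravyi et al. showed that a gapped ground state can be sampled efficiently when its amplitude ratios and a good start are available [14]. Switching is due to Jarzynski and Neal [15, 16], and Geissler and Dellago applied it to transition paths [17]. The contribution here is the complete cost bound, including evaluation of the unknown density, together with the lower bound.

## 2 Results

### Two states and one channel

Let $U_s(x)$ be smooth on $[0,1]\times\mathbb R^d$, in units of $k_BT$. The physical system is $s=1$ and the affordable one is $s=0$. Heating corresponds to $U_s=\beta_sU$. We omit $s$ when it is fixed.

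The overdamped dynamics
$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t \tag{1}$$
has equilibrium law $\pi=e^{-U}/Z$. Define
$$H_0=-\Delta+\nabla U\cdot\nabla,\qquad H_1=H_0\otimes I+\nabla^2U .$$
The operator $H_0$ acts on functions in $L^2(\pi)$, and $P_t=e^{-tH_0}$ is the transition semigroup. The Witten Laplacian $H_1$ acts on vector fields in $L^2(\pi)$.

Let $\lambda>0$ be the first nonzero eigenvalue of $H_0$, with eigenfunction $\psi$. Its positive and negative parts $\psi_\pm$ describe the two states. Scale $\psi$ so that
$$\pi(\psi^2)=\pi(\psi_+)=\pi(\psi_-)=:n .$$
With this scaling, $\psi$ plays the role of the committor minus its mean. The flux, populations and rate constants are
$$\nu=\pi(|\nabla\psi|^2)=\lambda n,\qquad p_\pm=\frac{n^2}{\pi(\psi_\pm^2)},\qquad k_\pm=\frac{\nu}{p_\pm}. \tag{2}$$
Since $n/p_++n/p_-=1$, we have $k_++k_-=\lambda$ exactly. The transition state ensemble is
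$$\rho=|\nabla\psi|^2\,\pi/\nu .$$

One known parameter $M\ge\max(d,3)$ enters the assumptions, which are required for all $s$.

- **(A1) Regularity.** The operator norms of $\nabla^2U_s$, $\nabla^3U_s$ and $\nabla^2\partial_sU_s$ are at most $M$, and $|\nabla\partial_sU_s|\le M(1+|\nabla U_s|)$.
- **(A2) Two states.** $H_0\ge1/M$ on $\{1,\psi_s\}^\perp$, and $\nu_s\ge e^{-M}$.
- **(A3) One channel.** $H_1\ge1/M$ on $\{\nabla\psi_s\}^\perp$.
- **(A4) Access.** We can evaluate $U_s$, $\nabla U_s$, and an observable $\chi:\mathbb R^d\to[0,1]$ with $\theta_s:=\pi_s(\chi\psi_s)/n_s\ge1/M$. We can sample from a law $\mu\le e^M\pi_0$.

The number $\theta$ is the difference between the averages of $\chi$ under the two probability laws $\psi_\pm\pi/n$. Thus $\chi$ need only distinguish the states on average, and it may be useless as a reaction coordinate.

### Ridgewalk transfers rates at polylogarithmic cost

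**Theorem 1.** *There is an absolute constant $C_*$ with the following property. Let $\varepsilon\in(0,1/2)$, assume (A1)–(A4), and suppose that*
$$\lambda_s\le(\varepsilon/M)^{C_*}\quad\text{for all }s. \tag{3}$$
*Given a positive lower bound $\nu_*\le\nu_0$, Ridgewalk uses at most*
$$\big(M/(\varepsilon\nu_*)\big)^{C_*}$$
*evaluations, random draws and real arithmetic operations. With probability at least $1-\varepsilon$, it returns $\lambda,\nu,p_\pm,k_\pm$ at $s=1$, each with relative error at most $\varepsilon$. It also returns a configuration whose law is within $\varepsilon$ of $\rho_1$ in total variation.*

Condition (3) asks that even the affordable system be metastable by a polynomial factor. The physical waiting time enters only through $M\ge\log(1/\nu_s)$. The bound includes time discretization, and either physical population may be exponentially small.

### Ridgewalk recovers inertial rates

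Consider underdamped dynamics in the physical potential, with unit masses:
$$dX_t=V_t\,dt,\qquad dV_t=-\nabla U_1(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t .$$
Let $\mathcal G$ be its generator on $L^2(\pi_1\otimes\mathcal N(0,I))$.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $1/M\le\gamma\le M$. For an absolute $c>0$, the spectrum of $-\mathcal G$ in $\{\operatorname{Re}z\le cM^{-4}\}$ consists of $0$ and one eigenvalue $\lambda^\gamma>0$. Within the same cost bound, Ridgewalk computes $\lambda^\gamma$ to relative error $\varepsilon$ with probability at least $1-\varepsilon$.*

### The channel condition allows hidden nonlinear coordinates

Let $F_1:\mathbb R\to\mathbb R$ be smooth and equal to $z^2$ for large $|z|$, with exactly three critical points, all nondegenerate. Let $F_2$ be smooth on $\mathbb R^{d-1}$, with bounded Hessian $\nabla^2F_2\ge I$. Put $F(z,y)=F_1(z)+F_2(y)$.

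**Theorem 3.** *Let $\Xi$ be a smooth volume-preserving diffeomorphism such that $\Xi$ and $\Xi^{-1}$ are $\ell$-Lipschitz, with $\ell\ge2$. Suppose that $U=F\circ\Xi$ has bounded Hessian. There are constants $c_F,C_F>0$, depending only on $F_1$, such that for $\beta\ge C_F\log\ell$ the potential $\beta U$ has both gaps in (A2) and (A3) at least $c_F\ell^{-6}$, and*
$$e^{-C_F\beta}\le\nu\le\lambda\le e^{-c_F\beta}.$$

Take $M$ at least a large multiple of $\ell^6+\beta$, and heat from $\beta$ to an inverse temperature $\beta_0\le\beta$ equal to a large multiple of $\log(M/\varepsilon)$. If (A1) and (A4) hold along this schedule, the cost is polynomial in $M/\varepsilon$, with an exponent depending only on $F_1$. The algorithm is never given $\Xi$.

### Without the channel condition, waiting is unavoidable

**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$. For every large integer $h$, there is a family of heating schedules in dimension $2h+1$ that satisfy all hypotheses of Theorem 1 except possibly (A3). In this family, $M$ and $1/\nu_0$ are polynomial in $h$, and $\lambda_1\asymp e^{-h}$. Any randomized algorithm that finds $\lambda_1$ within a factor of two, with probability at least $2/3$ on every member, needs $\Omega(1/\lambda_1)$ energy or force evaluations in the worst case.*

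The algorithm may evaluate anywhere. The bound therefore covers arbitrary controls, temperatures, restarts and learned models built from those evaluations.

## 3 Discussion

Theorems 1 and 4 isolate the coverage problem raised in [2]. Two rapidly equilibrating states and an affordable hot system do not suffice, because a channel that is negligible when hot can dominate when cold. The gap of $H_1$ excludes this possibility and reduces the worst-case cost from linear to polylogarithmic in the waiting time.

The results have several limitations. Condition (A3) is sufficient, but we do not claim that every tractable system satisfies it. Long-lived intermediates and slowly exchanging parallel channels are excluded, as are singular forces and periodic boxes. The exponent $C_*$ is large, so Ridgewalk establishes tractability and is not proposed as a competitive implementation. We also prove nothing about the convergence of Pharos training. Replacing repeated shooting by a learned model, while keeping the guarantee, is a natural next step.

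## 4 Methods

### Parameters and shooting

Throughout, $C,c>0$ denote absolute constants that may change between occurrences. Let $\varepsilon_1\le c\varepsilon$ be the internal accuracy. Choose, in order,
$$N=\lceil M^8/\varepsilon_1^3\rceil,\quad \zeta=\varepsilon_1^3/N^2,\quad m=\lceil CM^4/\zeta^2\rceil,\quad \xi=\zeta/m,$$
$$t_w=CM\log(1/\zeta),\qquad T=CM\big(M+\log(1/\xi)\big).$$

Let $u_s(x)=\mathbb E_x[\chi(X_T)]$ under $U_s$. Averages over unbiased shots and finite differences give estimates $\hat u_s(x)$ and $\hat g_s(x)$ of $u_s(x)$ and $\nabla u_s(x)$. Each call uses fresh shots, enough for additive error $\xi^4$ with probability $1-\xi$.

### The three walkers

**Initialization.** Run (1) from $\mu$ at $s=0$ to obtain equilibrium samples. Put $\phi=u_0-\pi_0(\chi)$. By rejection sampling, draw two well walkers $x^\pm$ from laws proportional to $\phi_\pm^2\pi_0$, and a ridge walker $x^\ddagger$ from the law proportional to $|\nabla u_0|^2\pi_0$. Their initial weights are Monte Carlo estimates of
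$$W^\pm=\pi_0(\phi_\pm)^2/\pi_0(\phi_\pm^2),\qquad W^\ddagger=\pi_0(|\nabla u_0|^2).$$

**Switching.** For $j=0,\dots,N-1$, put $s=j/N$ and $s'=(j+1)/N$.

1. Multiply the weight of each walker $x$ by $e^{U_s(x)-U_{s'}(x)}$. Multiply the ridge weight also by $|\hat g_{s'}(x)|^2/|\hat g_s(x)|^2$.
2. Run each well walker under $U_{s'}$ for time $t_w$.
3. Apply $m$ moves to the ridge walker. A move does nothing with probability $1/2$. Otherwise it runs (1) under $U_{s'}$ for time $1/M$, from $x$ to $y$, and accepts $y$ with probability $\min\{1,|\hat g_{s'}(y)|^2/|\hat g_{s'}(x)|^2\}$.

**Reaction rates.** Set $\hat\alpha=\hat u_1(x^+)-\hat u_1(x^-)$ and return
$$\hat k_\pm=\frac{W^\ddagger}{\hat\alpha^2W^\pm},\qquad \hat p_\pm=\frac{W^\pm}{W^++W^-},\qquad \hat\nu=\hat k_+\hat p_+,\qquad \hat\lambda=\hat k_++\hat k_- . \tag{4}$$
For underdamped dynamics, multiply $\hat\lambda$ by the transmission factor estimated in Section S3.

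---

# Supplementary Information

## S1 Standard tools

Unless indicated otherwise, norms and inner products are those of $L^2$ of the equilibrium law. We use the following facts for smooth $U$ with $\|\nabla^2U\|\le M$.

**(i) Commutation** [18, 19]. The operators $H_0,H_1$ are nonnegative and self-adjoint, with core $C_c^\infty$. On $H^1(\pi)$ we have $\nabla P_t=e^{-tH_1}\nabla$. The Feynman–Kac formula gives $e^{-tH_1}\omega(x)=\mathbb E_x[J_t\,\omega(X_t)]$ for a random matrix with $\|J_t\|\le e^{Mt}$. Bochner's identity gives
$$\|\nabla^2\varphi\|^2\le\|H_0\varphi\|^2+M\|\nabla\varphi\|^2,$$
with the Hilbert–Schmidt norm on the left.

**(ii) Hodge decomposition** [19]. The closure of the gradients and its orthogonal complement both reduce $H_1$. On the former, $H_1$ is unitarily equivalent to $H_0$ on $\{1\}^\perp$. On the latter, its form is $\|d\omega\|^2$, where $|d\omega|^2=\sum_{i<j}(\partial_i\omega_j-\partial_j\omega_i)^2$.

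**(iii) Spectral perturbation** [20]. If bounded self-adjoint operators $B,B'$ have no spectrum in a common interval of length $g$, their spectral projections above that interval differ in norm by at most $C\|B-B'\|/g$.

**(iv) Kinetic generator** [21]. The operators $\mathcal G,\mathcal G^*$ generate contraction semigroups and have core $C_c^\infty$. For real $f$ in the domain, $\langle f,\mathcal Gf\rangle=-\gamma\|\nabla_vf\|^2$.

Write $\bar\lambda=\sup_s\lambda_s$. We choose $C_*$ last. By (3), we may therefore assume that $\bar\lambda$ is smaller than any fixed power of $\varepsilon/M$ needed below. In particular, $\bar\lambda T\le1$.

## S2 Theoretical guarantees of Ridgewalk

### S2.1 The transition state ensemble

**Proposition S1 (Barrier-independent mixing).** *Let $K$ be the ridge move with exact dynamics and with $\nabla\psi$ in place of $\hat g$. It is reversible for $\rho$. Every $\varphi$ with values in an interval of length two satisfies*
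$$\operatorname{Var}_\rho(K^m\varphi)\le CM^4/m .$$

*Proof.* The proposal is reversible for $\pi$, so $K$ is reversible for $\rho$. Put $t=1/M$, $S=e^{-tH_1}$ and $\omega=\nabla\psi/\sqrt\nu$. By (i), $S\omega=e^{-t\lambda}\omega$.

We may assume $\rho(\varphi)=0$, which says that $\varphi\omega\perp\omega$. Start $X$ from $\pi$ and write $\delta\varphi=\varphi(X_t)-\varphi(X_0)$. Expanding the square and using self-adjointness of $S$ gives
$$\mathbb E\big[(\delta\varphi)^2\,\omega(X_0)\cdot J_t\omega(X_t)\big]=2e^{-t\lambda}\|\varphi\omega\|^2-2\langle\varphi\omega,S(\varphi\omega)\rangle .$$
By (A3), this is at least $2(e^{-t\lambda}-e^{-t/M})\operatorname{Var}_\rho\varphi\ge cM^{-2}\operatorname{Var}_\rho\varphi$.

Let $a$ and $b$ be the smaller and the larger of $|\omega(X_0)|$ and $|\omega(X_t)|$. Then $\mathbb Eb^2\le2$, and
$$\mathcal E:=\langle\varphi,(1-K)\varphi\rangle_\rho=\tfrac14\mathbb E[(\delta\varphi)^2a^2].$$
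Since $\|J_t\|\le e$ and $|\delta\varphi|\le2$, Cauchy–Schwarz bounds the first expectation by $e\,\mathbb E[(\delta\varphi)^2ab]\le C\sqrt{\mathcal E}$. Hence $\mathcal E\ge cM^{-4}(\operatorname{Var}_\rho\varphi)^2$.

Laziness gives $0\le K\le1$, so $1-K^2\ge1-K$. Applying $K$ does not increase oscillation. Thus $v_i=\operatorname{Var}_\rho(K^i\varphi)$ obeys $v_{i+1}\le v_i-cM^{-4}v_i^2$. It follows that $1/v_{i+1}\ge1/v_i+cM^{-4}$. ∎

Shooting has only additive accuracy, so it cannot resolve an exponentially small gradient. The next statement shows that such gradients carry little of $\rho$.

**Proposition S2 (Resolvable gradients).** *For every $\eta>0$,*
$$\rho(|\nabla\psi|<\eta)\le9(M\eta^2)^{1/3}.$$

*Proof.* For a bounded interval $I$, let $\Phi$ be a primitive of $\mathbf 1_I$. Testing the eigenvalue equation with $\Phi(\psi)$ gives
$$\nu\,\rho(\psi\in I)=\lambda\,\pi\big(\Phi(\psi)(\psi_+-\psi_-)\big)\le\lambda n|I| .$$
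Thus $\rho(\psi\in I)\le|I|$.

Let $I_j=[j\delta,(j+1)\delta)$ and $I_j'=I_{j-1}\cup I_j\cup I_{j+1}$. Call $j$ heavy if
$$\pi(\psi\in I_j)>M\nu\delta^{-2}\rho(\psi\in I_j').$$
Let $\Phi_j$ be the trapezoid that equals one on $I_j$ and vanishes outside $I_j'$. If $j$ is heavy, $\Phi_j(\psi)$ has Rayleigh quotient below $1/M$.

Three heavy indices in one residue class modulo three would give three disjointly supported functions of this kind, contradicting (A2). So at most six indices are heavy, and their bands have $\rho$-mass at most $6\delta$. The remaining bands have total $\pi$-mass at most $3M\nu/\delta^2$. Therefore
$$\rho(|\nabla\psi|<\eta)\le6\delta+3M\eta^2/\delta^2 .$$
Take $\delta=(M\eta^2)^{1/3}$. ∎

**Proposition S3 (Shooting).** *Let $\alpha=\theta e^{-\lambda T}\in[1/(3M),1]$. Then*
$$u=\pi(\chi)+\alpha\psi+r,\qquad \|r\|^2,\ \|\nabla r\|^2\le e^{-T/M}.$$
*Moreover, $|\nabla u|\le M$, and for $|v|\le1/M$,*
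$$|u(x+v)-u(x)-v\cdot\nabla u(x)|\le CM^2|v|^2 .$$

*Proof.* The first claim follows from the spectral theorem and (A2).

For the second, start $X$ at $x$ and put $Y_t=X_t+(1-t)_+v$. For $t\le1$, define
$$b_t=\frac{v+\nabla U(X_t)-\nabla U(Y_t)}{\sqrt2},\qquad L=\exp\Big(\int_0^1b_t\cdot dW_t-\tfrac12\int_0^1|b_t|^2dt\Big).$$
Girsanov's theorem gives $u(x+v)=\mathbb E[L\,\chi(X_T)]$. Since $|b_t|\le M|v|$, we have $\mathbb E|L-1-\int b\cdot dW|\le CM^2|v|^2$.

By (A1), $b_t$ is within $M|v|^2$ of $\big(v-(1-t)\nabla^2U(X_t)v\big)/\sqrt2$. This expression is linear in $v$ and has norm at most $M|v|$. Itô's isometry gives both bounds. ∎

Finite differences and Hoeffding's inequality now give the estimates required in Methods from polynomially many shots.

### S2.2 The two wells

Define
$$e_\pm=\psi_\pm/\|\psi_\pm\|,\qquad f_\pm=\sqrt{p_\pm}\,e_\pm=p_\pm\psi_\pm/n,\qquad \rho^\pm=e_\pm^2\pi=f_\pm^2\pi/p_\pm .$$
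Note that $\pi(e_\pm)=\sqrt{p_\pm}$. By (2), both $p_\pm$ and $\lambda$ are at least $\nu\ge e^{-M}$.

**Proposition S4 (Plain dynamics samples the wells).**

*(a) Each $e_\pm$ is within $\sqrt{M\lambda}$ of $\operatorname{span}\{1,\psi\}$, and $1-M\lambda\le p_++p_-\le1$.*

*(b) With $\sigma_\pm=\psi_\pm\pi/n$, we have $\|\rho^\pm-\sigma_\pm\|_1=\sigma_\pm(|f_\pm-1|)\le CM^2\lambda$.*

*(c) There are kernels $K_t^\pm$, reversible for $\rho^\pm$, that contract variance by a factor $e^{-t/M}$ and satisfy*
$$\int\|K_t^\pm(x,\cdot)-P_t(x,\cdot)\|_{\rm TV}\,\rho^\pm(dx)\le\lambda t+CM\sqrt\lambda .$$

*Proof.* (a) Testing the eigenvalue equation with $\psi_\pm$ gives $\|\nabla e_\pm\|^2=\lambda$. The supports are disjoint, so every unit vector in $\operatorname{span}\{e_+,e_-\}$ has energy $\lambda$. By (A2), it lies within $\sqrt{M\lambda}$ of $\operatorname{span}\{1,\psi\}$. Both spaces have dimension two, so the statement also holds with their roles exchanged. Apply it to $1$, whose projection has squared norm $p_++p_-$.

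(b) Take the plus sign and omit it. Let $Q_t$ be the semigroup killed on leaving the open set $\{\psi>0\}$. Then $Q_tf=e^{-\lambda t}f$.

Let $g\perp f$ belong to the Dirichlet form domain of this set. The functions $e_+,e_-,g$ are orthogonal both in $L^2$ and in energy. By (A2) and min–max, $g$ has Rayleigh quotient at least $1/M$. Hence
$$1\ge Q_t1=e^{-\lambda t}f+r',\qquad \|r'\|\le e^{-t/M}.$$
Take $t=2M^2$. Since $\sigma=f\pi/p$,
$$\sigma\big((f-1)_+\big)\le2\lambda t+3e^{-t/M}/\sqrt p\le CM^2\lambda .$$
The identities $\sigma(f)=1$ and $\rho^+=f\sigma$ give (b).

(c) Take $K_t(x,dy)=e^{\lambda t}Q_t(x,dy)f(y)/f(x)$. It is reversible, and the gap just proved gives variance contraction by $e^{-2(1/M-\lambda)t}\le e^{-t/M}$.

Since $P_t\ge Q_t$, the integral in (c) is at most
$$\iint\big(1-e^{-\lambda t}f(x)/f(y)\big)_+\,\rho^+(dx)K_t(x,dy).$$
Both marginals are $\rho^+$. By (b), each value of $f$ lies within $M\sqrt\lambda$ of one, except with probability $CM\sqrt\lambda$. The minus sign is treated identically. ∎

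### S2.3 Transfer along the family

**Proposition S5 (Slow variation).** *Let $a_s$ be the square root of the Lebesgue density of $\rho_s$, $\rho_s^+$ or $\rho_s^-$. If $\delta:=M^4|s-s'|+\sqrt{M\bar\lambda}\le c/M$, then*
$$\|a_s-a_{s'}\|_{L^2(dx)}\le C\delta .$$

*Proof.* Multiplication by $\sqrt{\pi_s}$ turns $H_0$ into
$$-\Delta+\tfrac14|\nabla U_s|^2-\tfrac12\Delta U_s$$
on $L^2(dx)$. It turns $H_1$ into the same operator plus $\nabla^2U_s$. Denote either operator by $A_s$. By (A1), as forms on $C_c^\infty$,
$$|\nabla U_s|^2\le4(A_s+M^2),\qquad \pm\partial_sA_s\le CM^3(A_s+1).$$
By Grönwall's inequality, the forms $A_s+1$ and $A_{s'}+1$ agree within a factor $e^{CM^3|s-s'|}$. Their inverses therefore differ in norm by at most $CM^3|s-s'|$. The inverses share a spectral gap of length $c/M$. By (iii), the projections onto the slow eigenspaces differ by at most $CM^4|s-s'|$.

For $H_1$ the slow space is one-dimensional. Its unit eigenfields are close up to sign, and so are their pointwise norms. This proves the claim for $\rho_s$.

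For the wells, Proposition S4(a) places each $a_{s'}^\pm$ within $C\delta$ of $\operatorname{span}\{a_s^+,a_s^-\}$. The matrix $G_{ij}=\langle a_{s'}^i,a_s^j\rangle_{L^2(dx)}$ is thus nonnegative, with rows orthonormal up to $C\delta^2$. One entry of its first row exceeds $1/2$. Orthogonality forces the entry below it to be $O(\delta^2)$. Normalization and orthogonality then place $G$ within $C\delta^2$ of a permutation matrix.

The wells therefore match within $C\delta$, possibly after a swap. By (A4) and Proposition S4(b), $\rho^+(\chi)-\rho^-(\chi)\ge1/(2M)$ at both parameters. This excludes the swap. ∎

The next statement shows that one slowly switched trajectory suffices. Its proof is a classical version of the quantum Zeno argument [22], with a truncation that accommodates the weak mixing in Proposition S1.

**Proposition S6 (Switching).** *Let $\varrho_j=a_j^2$, $0\le j\le N$, be probability densities with $a_j\ge0$ and $\|a_j-a_{j+1}\|_{L^2(dx)}\le\delta$. Let $K_j$ be reversible for $\varrho_j$, with $\operatorname{Var}_{\varrho_j}(K_j\varphi)\le\zeta^2$ whenever $0\le\varphi\le2$.*

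*Draw $x_0\sim\varrho_0$. At stage $j$, kill the walker unless $x_j\in E_j:=\{\varrho_j\le4\varrho_{j+1}\}$. Otherwise draw $x_{j+1}\sim K_{j+1}(x_j,\cdot)$. Set*
$$R=\prod_{j<N}\frac{\varrho_{j+1}(x_j)}{\varrho_j(x_j)},$$
*with $R=0$ if the walker is killed. Then:*

*(a) The sub-probability law of $x_j$ is within $2j\zeta$ in $L^1$ of $b_j\varrho_j$, for some $b_j\in[1-4j\delta^2,1]$.*

*(b) $\mathbb E(\sqrt R-1)^2\le6N\delta^2+2N\zeta$.*

*Proof.* (a) Outside $E_j$ we have $a_j-a_{j+1}>a_j/2$, so $\varrho_j(E_j^c)\le4\delta^2$. The density of $\mathbf 1_{E_j}\varrho_j$ relative to $\varrho_{j+1}$ lies in $[0,4]$. By reversibility, applying $K_{j+1}$ brings this measure within $2\zeta$ of $\varrho_j(E_j)\varrho_{j+1}$. Killing and Markov kernels contract $L^1$, so (a) follows by induction.

(b) Define contractions on $L^2(dx)$ by
$$\mathcal T_jg=a_{j+1}K_{j+1}\big(\mathbf 1_{E_j}g/a_{j+1}\big),$$
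with the quotient set to zero where $a_{j+1}=0$. Reversibility gives, by induction,
$$\mathbb E\sqrt R=\langle a_N,\mathcal T_{N-1}\cdots\mathcal T_0a_0\rangle_{L^2(dx)} .$$
The function $\mathbf 1_{E_j}a_j/a_{j+1}$ takes values in $[0,2]$. Thus $\mathcal T_ja_j$ is within $\zeta$ of $b_j'a_{j+1}$, where
$$1\ge b_j'=\int_{E_j}a_ja_{j+1}\ge1-\tfrac12\delta^2-\tfrac12\varrho_j(E_j^c)\ge1-3\delta^2 .$$
Errors add under contractions, so $\mathbb E\sqrt R\ge1-3N\delta^2-N\zeta$.

Invariance shows inductively that the law of $x_j$, weighted by the partial product in $R$, is at most $\varrho_j$. Hence $\mathbb ER\le1$, and (b) follows. ∎

### S2.4 Proof of Theorem 1

**Ideal walkers.** Apply Proposition S6 to each of the three ensembles at $s=j/N$. Use the kernel $K^m$ for the ridge and $K_{t_w}^\pm$ for the wells. Propositions S1, S4 and S5 verify its hypotheses, with
$$N\delta^2\le C(M^8/N+NM\bar\lambda)\le C\varepsilon_1^3 .$$
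With probability $1-O(\varepsilon_1)$, each walker survives and has $R=1+O(\varepsilon_1)$. Its final law is within $O(\varepsilon_1)$ of the target.

Use the unnormalized densities
$$\alpha_s^2|\nabla\psi_s|^2e^{-U_s}\qquad\text{and}\qquad f_{\pm,s}^2e^{-U_s},$$
whose integrals are $\alpha_s^2\nu_sZ_s$ and $p_{\pm,s}Z_s$. Start with weights $\alpha_0^2\nu_0$ and $p_{\pm,0}$, and multiply by successive ratios of these densities. Up to factors $1+O(\varepsilon_1)$, the final weights are
$$\alpha_1^2\nu_1Z_1/Z_0\qquad\text{and}\qquad p_{\pm,1}Z_1/Z_0 . \tag{S1}$$
It remains to couple the algorithm to these ideal walkers.

**The shooting remainder.** Call a law *tame* if it is at most $e^{CM}\pi$ after removal of mass at most $\xi$. Tameness is preserved by $P_t$. The laws $\rho^\pm$ are tame by Proposition S4(b), on removing $\{f_\pm>2\}$.

The law $\rho$ is also tame. Where $|\nabla r|\le1$, Proposition S3 gives $\alpha|\nabla\psi|\le M+1$, so $\rho\le e^{CM}\pi$ there. Elsewhere $\alpha|\nabla\psi|\le(M+1)|\nabla r|$, so the remaining mass is at most $e^{CM-T/M}\le\xi$.

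By Markov's inequality and the choice of $T$, under any tame law,
$$|r|+|\nabla r|\le\xi^4\quad\text{with probability at least }1-2\xi. \tag{S2}$$

**Estimated moves and weights.** Suppose first that $x\sim\rho$ and that dynamics are simulated exactly. Proposition S2 with $\eta=\xi^2$ gives $\alpha|\nabla\psi(x)|\ge\xi^3$, except with probability $\xi$. By (S2), with probability $1-O(\xi)$, the estimate $\hat g$ is within $2\xi^4$ of $\alpha\nabla\psi$ at both $x$ and the proposal.

On this event, $|\hat g(x)|^2$ has relative error $O(\xi)$, and the acceptance probability has additive error $O(\xi)$. The ideal chain is stationary. All $m$ moves can therefore be coupled with failure probability $O(m\xi)=O(\zeta)$.

For $x\sim\rho^\pm$, Proposition S4 couples plain dynamics to the ideal kernel with failure probability $O(\zeta)$. It also gives $f_\pm(x)^2=1+O(\zeta)$, except with probability $O(\zeta)$. This justifies omitting $f_\pm$ from the weights.

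By Proposition S6(a), the ideal walker's law on $E_j$ is bounded by $\varrho_j$, and hence by $4\varrho_{j+1}$, after removal of mass $2j\zeta$. The preceding estimates thus apply at both parameters of each stage. The total failure probability is $O(N^2\zeta)$, and the accumulated relative weight error is $O(N\zeta)$. Both are $O(\varepsilon_1)$.

**Initialization.** We may replace $\nu_*$ by $\max(\nu_*,e^{-M})$. Since $\lambda_0\ge\nu_*$, the law $\mu P_t$ is within $e^{M-\nu_*t}$ of $\pi_0$ in total variation.

The quantities $\pi_0(\alpha\psi_\pm)$, $\pi_0(\alpha^2\psi_\pm^2)$ and $\pi_0(\alpha^2|\nabla\psi|^2)$ are all at least $(\nu_*/3M)^2$. By Proposition S3, replacing $\alpha\psi$ by $\phi$ changes each integrand by $O(Me^{-T/(2M)})$ in $L^1(\pi_0)$. This is negligible by the choice of $T$.

The new integrands are bounded by $M^2$, and shooting evaluates them to any inverse-polynomial accuracy. Monte Carlo and rejection sampling therefore give the initial weights and laws with error $\varepsilon_1$, at cost polynomial in $M/(\varepsilon_1\nu_*)$.

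**Time discretization.** Integrating the bound
$$e^{-U(x)-v\cdot\nabla U(x)}\le e^{-U(x+v)+M|v|^2/2}$$
gives $\pi(e^{-v\cdot\nabla U})\le e^{M|v|^2/2}$ for every $v$. Consequently, along a trajectory started from a law at most $e^{CM}\pi$, the fourth moment of $|\nabla U|$ is polynomial in $M$ at all times. The coupling in Proposition S3 and Cauchy–Schwarz give a polynomial second moment for the displaced starts used in finite differences.

Let $\underline t$ be the last point before $t$ on a grid of spacing $\Delta t$. By Girsanov's theorem, as in [23], the relative entropy of an exact trajectory of length $t_0$ with respect to its Euler scheme is at most
$$\tfrac14\,\mathbb E\int_0^{t_0}|\nabla U(X_t)-\nabla U(X_{\underline t})|^2dt\le M^Ct_0\,\Delta t .$$
Discarding the exceptional part of a tame law once for each visited point costs $O(Nm\xi)$ in probability. There are polynomially many trajectories, each of polynomial length. By Pinsker's inequality, an inverse-polynomial $\Delta t$ couples them all with further failure probability $O(\varepsilon_1)$.

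**Reading out the rates.** By Proposition S4(b), with probability $1-O(\varepsilon_1)$ the final well walkers satisfy
$$\psi(x^+)-\psi(x^-)=\frac n{p_+}f_+(x^+)+\frac n{p_-}f_-(x^-)=1+O(\zeta).$$
With (S2), this gives $\hat\alpha=\alpha_1(1+O(\varepsilon_1))$. Substitute (S1) into (4) and use Proposition S4(a). Every output has relative error $O(\varepsilon_1)$. Taking $\varepsilon_1=c\varepsilon$ proves the theorem. ∎

## S3 Underdamped dynamics

We prove Theorem 2 using the auxiliary functional of Dolbeault, Mouhot and Schmeiser [24] and a reactive flux estimator of Bennett–Chandler type [25]. Work with mean-zero functions at $s=1$. Put
$$\psi_*=\psi/\sqrt n,\qquad D\varphi=v\cdot\nabla\varphi,\qquad j=D\psi_* .$$
Let $\Pi$ average over velocities, write $f^\circ=f-\Pi f$, and let $Q$ project onto $\psi_*^\perp$.

**Decay away from the slow mode.** For functions of position, $\mathcal G\varphi=D\varphi=-\mathcal G^*\varphi$ and $D^*D=H_0$. Direct calculation gives
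$$\mathcal G^*D\varphi=H_0\varphi-\gamma D\varphi-(v\otimes v-I):\nabla^2\varphi . \tag{S3}$$
The last two terms have zero velocity average. By (i), their sum has squared norm
$$\gamma^2\|\nabla\varphi\|^2+2\|\nabla^2\varphi\|^2\le2M^2b^2,\qquad b^2:=\|\nabla\varphi\|^2+\|H_0\varphi\|^2 .$$
By closure, these statements hold on the domain of $H_0$.

For $f$ in the domain of $\mathcal G$, let
$$f_t=e^{t\mathcal G}f,\qquad \varphi_t=(1+H_0)^{-1}\Pi f_t,\qquad I_t=\langle f_t,D\varphi_t\rangle .$$
Then $|I_t|\le\|f\|^2$ and $\langle f_t,H_0\varphi_t\rangle=b_t^2$. The operator $D(1+D^*D)^{-1}D^*$ extends to a nonnegative contraction that annihilates functions of position. Hence
$$\frac{dI_t}{dt}=\langle f_t,\mathcal G^*D\varphi_t\rangle-\langle f_t,D(1+D^*D)^{-1}D^*f_t\rangle\ge\tfrac12b_t^2-CM^2\|f_t^\circ\|^2 .$$
The Gaussian Poincaré inequality and (iv) give $\int_0^\infty\|f_t^\circ\|^2dt\le\|f\|^2/(2\gamma)$. By (A2), $b_t^2\ge\|Q\Pi f_t\|^2/(1+M)$. Integration yields
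$$\int_0^\infty\|Qf_t\|^2dt\le CM^4\|f\|^2 . \tag{S4}$$

Define $Bf=\langle\psi_*,f\rangle j-\langle j,f\rangle\psi_*$ and $\mathcal G_0=\mathcal G-B$. The operator $B$ is skew-adjoint with norm $\sqrt\lambda$. Also $\mathcal G_0\psi_*=\mathcal G_0^*\psi_*=0$. Thus $\mathcal G_0$ generates contractions on $\psi_*^\perp$.

For $f\perp\psi_*$, Duhamel's formula gives
$$\|e^{t\mathcal G_0}f\|\le\|Qf_t\|+t\sqrt\lambda\,\|f\| .$$
The left side is nonincreasing. Averaging in time and using (S4) shows that it falls below $\|f\|/2$ by time $CM^4$. Iterating,
$$\|e^{t\mathcal G_0}\|\le2e^{-t/\tau}\quad\text{on }\psi_*^\perp,\qquad\tau=CM^4 . \tag{S5}$$

**The slow eigenvalue.** For $\operatorname{Re}z\le1/(2\tau)$, the block $\mathcal G_0+z$ is invertible on $\psi_*^\perp$. Its Schur complement in $\mathcal G+z$ is $z-\mathcal F(z)$, where
$$\mathcal F(z)=\int_0^\infty e^{zt}\langle j,e^{t\mathcal G_0}j\rangle\,dt .$$
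By (S5), $|\mathcal F|\le4\tau\lambda$ and $|\mathcal F'|\le8\tau^2\lambda$. So $\mathcal F$ is a contraction of this half-plane into itself. Its unique fixed point $\lambda^\gamma$ is real by conjugation symmetry, and
$$\lambda^\gamma=\mathcal F(0)\big(1+O(\tau^2\lambda)\big).$$

To bound it below, let $g=(-\mathcal G_0)^{-1}j$. Then $\mathcal F(0)=\gamma\|\nabla_vg\|^2\ge\gamma\|g^\circ\|^2$. Since $g\perp\psi_*$, equation (S3) gives
$$\lambda=\|j\|^2=-\langle\mathcal G^*j,g\rangle\le CM\sqrt\lambda\,\|g^\circ\| .$$
Therefore $\lambda^\gamma\ge c\lambda/M^3$. This proves the spectral claim.

**The transmission factor.** Equation (S5) and Duhamel's formula give
$$\kappa_t:=\frac{\langle j,e^{t\mathcal G}\psi_*\rangle}{\lambda}=\frac1\lambda\int_0^t\langle j,e^{t'\mathcal G}j\rangle\,dt'=\frac{\mathcal F(0)}\lambda+O\big(\tau e^{-t/\tau}+t^2\sqrt\lambda\big).$$
Take $t=C\tau\log(M/\varepsilon)$. It suffices to estimate $\kappa_t$ to additive error $c\varepsilon/M^3$.

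Start an underdamped trajectory from $X_0\sim\rho$ and an independent $V_0\sim\mathcal N(0,I)$. Changing measure from $\pi$ to $\rho$ gives $\kappa_t=\mathbb E[Y_1Y_2]$, where
$$Y_1=\frac{V_0\cdot\nabla\psi(X_0)}{|\nabla\psi(X_0)|},\qquad Y_2=\frac{\psi(X_t)-\psi(X_0)}{|\nabla\psi(X_0)|}.$$
The variable $Y_1$ is standard normal. At equilibrium, the increment $\psi(X_t)-\psi(X_0)=\int_0^tV\cdot\nabla\psi$ has second moment at most $t^2\nu$. Thus $\mathbb EY_2^2\le t^2$, and Hölder's inequality gives $\mathbb E|Y_1Y_2|^{3/2}\le Ct^{3/2}$.

Clipping the product at level $\Lambda$ creates bias at most $Ct^{3/2}/\sqrt\Lambda$. A polynomial level and polynomially many independent samples therefore suffice.

Obtain the starting points from independent runs of Ridgewalk, with $\varepsilon_1$ a sufficiently high fixed power of $\varepsilon/M$. Replace $\psi,\nabla\psi$ by $\hat u,\hat g$. The factor $\alpha$ cancels. The law of $X_t$ is tame, so (S2) and Proposition S2 bound the errors in $Y_1$ and $Y_2$ by $C\xi|V_0|$ and $C\xi(1+|Y_2|)$, except with probability $O(\xi)$.

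Finally, freeze the force over each time step and solve the resulting linear equation exactly. The relative entropy bound of Section S2.4 applies, with $1/(4\gamma)$ in place of $1/4$. ∎

## S4 The role of the channel condition

### S4.1 Proof of Theorem 3

By (ii), given the gap of $H_0$, a gap $g$ for $H_1$ amounts to the inequality
$$\inf_\varphi\|\omega-\nabla\varphi\|^2\le g^{-1}\|d\omega\|^2 \tag{S6}$$
for all $\omega$ with $\omega,d\omega\in L^2$.

**The product system.** On either side of the local maximum of $F_1$, the density $e^{-\beta F_1}$ is unimodal with a Gaussian tail. Muckenhoupt's criterion [18] bounds both half-line Poincaré constants by $C_F$ for $\beta\ge1$. By min–max, the one-dimensional $H_0$ has at most two eigenvalues below $c_F$.

A test function that varies only near the maximum gives $\lambda\le e^{-c_F\beta}$ for large $\beta$. Since $F_1-z^2$ is bounded, comparison with a Gaussian gives $\lambda\ge e^{-C_F\beta}$. In one dimension the gradients are dense, so $H_1$ has the nonzero spectrum of $H_0$.

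For $\beta F$, the operator $H_1$ is block diagonal. Its $z$ block is $H_1^z+H_0^y$, where $H_0^y$ has gap at least $\beta$. Its $y$ block is $H_0^z+H_1^y\ge\beta$. Hence both gaps are at least $c_F$, and (S6) holds with $g=c_F$.

**The change of coordinates.** The map $\Xi$ carries the equilibrium law of $\beta U$ to that of $\beta F$. Pullback commutes with $d$. It changes squared norms of one-forms by at most a factor $\ell^2$, and those of two-forms by at most $\ell^4$. The min–max values of $H_0$ thus change by at most $\ell^2$, and the constant in (S6) by at most $\ell^6$. For $\beta\ge C_F\log\ell$, the bounds on $\lambda$ persist after adjusting constants.

**The flux.** In product coordinates, $e_\pm$ has energy at most $\ell^2\lambda$. By the half-space Poincaré inequalities, it lies within $1/2$ of its conditional mean $g_\pm$ given the side of the barrier. Each side has mass at least $e^{-C_F\beta}$, so $\|g_\pm\|_\infty\le e^{C_F\beta}$. Therefore
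$$\sqrt{p_\pm}=\pi(e_\pm)\ge\langle e_\pm,g_\pm\rangle/\|g_\pm\|_\infty\ge\tfrac34e^{-C_F\beta}.$$
The claim follows from $\nu=\lambda/(p_+^{-1}+p_-^{-1})$. ∎

### S4.2 Proof of Theorem 4

The proof is a needle-in-a-haystack argument, with hidden holes in a wall.

**Construction.** Write $x=(z,y)\in\mathbb R\times\mathbb R^{2h}$. Fix a smooth even convex function $a$ that vanishes on $[-2,2]$ and has $a''=1$ for $|z|\ge3$. Fix a smooth even function $w$ that equals one on $[0,1/2]$, is nonincreasing on $[1/2,1]$, and vanishes on $[1,\infty)$.

Partition $\mathbb R^{2h}$ into unit lattice cubes, some of which are declared open. The core of a cube consists of its points at distance at least $1/(20h)$ from the boundary. Let $b(y)\in[0,1]$ equal one minus a sum of smooth bumps. Each bump is supported inside an open cube and equals one on its core. Product bumps have derivatives up to order three polynomial in $h$. Set
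$$U(z,y)=\tfrac12|y|^2+a(z)+h\,b(y)\,w(z).$$

Let $\beta_s$ increase linearly from $\beta_0=K_0\log h/h$ to $1$. Take $\chi=\mathbf 1_{z>0}$ and $\mu\propto e^{-\beta_0(|y|^2/2+a(z))}$. Neither depends on the open cubes, and $\mu\le e^h\pi_0$. Assumption (A1) holds with $M$ a power of $h$ independent of the constant $K_0\ge1$.

**Two states.** Let $\mathcal N_\beta=\mathcal N(0,I/\beta)$ and $\Gamma_\beta=\mathcal N_\beta(e^{-\beta hb})$. Use the unnormalized measure
$$\tilde\pi=e^{-\beta a(z)-\beta hb(y)w(z)}\,dz\,\mathcal N_\beta(dy),$$
whose total mass is at most $C/\sqrt\beta$.

On $\{z\ge1\}$, it is a product of one-dimensional log-concave measures with variances $O(1/\beta)$. Its Poincaré constant there is $O(1/\beta)$ [18]. For fixed $y$, its density $\varpi$ in $z$ is nondecreasing on $(0,2)$ and equals one on $(1,2)$. The fundamental theorem of calculus therefore gives
$$\int_0^1g^2\varpi\le2\int_1^2g^2\varpi+4\int_0^2|\partial_zg|^2\varpi .$$
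Thus each half-space has Poincaré constant $O(1/\beta)$. So $H_0$ has at most two eigenvalues, and no other spectrum, below $c\beta$.

**The rate.** The odd test function obtained by clipping $2z$ to $[-1,1]$ has Rayleigh quotient at most $2\Gamma_\beta$. When $\Gamma_\beta\ll\beta$, the slow mode is therefore the ground state among odd functions, and we may give it the sign of $z$. Then $\theta=1$. If $M\lambda\le1/3$, symmetry and Proposition S4(a) also give $\nu\ge\lambda/6$.

For odd $f$, let $\mathcal E=\int_{z>0}|\nabla f|^2d\tilde\pi$, and let $\bar f$ be its mean on this half-space. Since $f(0,y)=0$,
$$\int e^{-\beta hb(y)}\int_1^2f^2\,dz\,\mathcal N_\beta(dy)\le2\mathcal E .$$
With the half-space Poincaré inequality, this gives $\Gamma_\beta\bar f^2\le C\mathcal E/\beta$. Hence $\int_{z>0}f^2d\tilde\pi\le C\mathcal E/(\beta^{3/2}\Gamma_\beta)$. We conclude that
$$c\beta^{3/2}\Gamma_\beta\le\lambda\le2\Gamma_\beta . \tag{S7}$$

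**Random holes.** Open each cube independently with probability $p=L_0e^{-h}$, where $L_0$ is a large absolute constant. Let $O$ be the union of the open cubes.

Under $\mathcal N_1$, the cores of all cubes have total mass at least $1/2$. Each cube has mass at most $(2\pi)^{-h}=o(p)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$p/3\le\mathcal N_1(\text{open cores})\le\mathcal N_1(O)\le2p .$$
For $\beta'\le\beta$ we have $\mathcal N_\beta\le(\beta/\beta')^h\mathcal N_{\beta'}$. Apply Markov's inequality on a geometric grid of ratio $1+1/h$, which has $O(h\log h)$ points. With probability $1-o(1)$, it gives $\mathcal N_\beta(O)\le e^{-h/2}$ for all $\beta\in[\beta_0,1]$.

Our family consists of the potentials with both properties, together with the potential that has no open cube. For every member,
$$e^{-\beta h}\le\Gamma_\beta\le h^{-K_0}+e^{-h/2}.$$
By (S7), a large constant $K_0$ ensures (3), (A2) and (A4), with $1/\nu_0$ polynomial in $h$. Every member has $\lambda_1\asymp e^{-h}$. The closed wall has $\lambda_1\le2e^{-h}$, whereas all other members have $\lambda_1>8e^{-h}$ once $L_0$ is large.

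**Indistinguishability.** Run an algorithm that makes at most $1/(10p)$ evaluations on the closed wall. If it is correct, its output is at most $4e^{-h}$ with probability at least $2/3$.

Now draw the open cubes independently of this run. With probability at least $9/10$, none contains a queried point, and the run on the perforated wall is identical. Averaged over the perforated members, the algorithm therefore fails with probability at least $2/3-1/10-o(1)>1/3$. Thus $\Omega(1/p)=\Omega(1/\lambda_1)$ evaluations are necessary. ∎
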